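# Spectral Water-Filling: Why Optimal Superposition Saturates Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ivanov et al. showed that if a toy model of superposition saturates its capacity, then each feature lies in one eigenspace of the frame operator. Saturation itself was an experimental finding. We derive it from the loss. We solve the tied-weight ReLU model in the sparse limit, at widths of order $np\log(1/p)$, where the model must choose which features to keep. The importance profile is arbitrary and no assumption is made on the weights. The optimal loss is given by an explicit water-filling law. In every asymptotically optimal model, the represented features saturate capacity, the spectral measure of almost every one of them collapses onto an eigenvalue determined by its importance, and their frame operator has an explicit limiting spectrum. With a slowly vanishing weight decay, these statements hold for the whole weight matrix of every global minimizer. The main tool is a capacity inequality for the upper tail of the interference, in place of its variance.

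## 1 Introduction

A network in superposition stores $n$ features in $m<n$ dimensions. The standard setting for studying the resulting geometry is the toy model of Elhage et al. (2022). It encodes a sparse vector $x$ as $Wx$ and reconstructs it as $\mathrm{ReLU}(W^\top Wx+b)$. The share of a dimension used by feature $i$ is
$$D_i=\frac{\|W_i\|^4}{\sum_j\langle W_i,W_j\rangle^2},$$
and these shares satisfy $\sum_iD_i\le m$ (Scherlis et al., 2022).

Ivanov et al. (2026) observed $\sum_iD_i\approx m$ in 3,200 training runs. They proved that equality makes every $W_i$ an eigenvector of the frame operator $WW^\top$. That implication does not involve the loss, so it leaves two questions open.

- **Why saturation?** The quantity $D_i$ measures the variance of the interference. A ReLU on sparse data is mainly sensitive to its far upper tail. A model might profit by accepting more variance in exchange for a lighter tail.
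- **Which spectrum?** Localization does not say which features are kept, which eigenvalue each one takes, or how large the eigenspaces are.

Existing high-dimensional analyses of this model treat the interference as Gaussian (Cowsik et al., 2024; Guo et al., 2026), which sets the first question aside. We answer both questions by optimizing over all weights and biases.

**Contributions.**

- We prove a capacity inequality for the upper tails of the interference (Theorem 1).
- We determine the limiting optimal loss for any importance profile (Theorem 2). For identical features, partial representation ends at the width $\frac{11+\sqrt{21}}{12}\,np\log(1/p)$ (Corollary 5).
- We prove that optimality forces capacity saturation and spectral localization, and we compute the spectrum (Theorems 3 and 4).

Appendix D discusses earlier work.

## 2 Motivating the Water-Filling Law

**2.1. The Model**

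The coordinates $x_i$ are independent. With probability $1-p_i$ we have $x_i=0$, and otherwise $x_i$ is uniform on $[0,1]$. For $W\in\mathbb R^{m\times n}$, $b\in\mathbb R^n$ and importances $I_i\in[0,1]$, the loss is
$$\mathcal L(W,b)=\sum_iI_i\,\mathbb E(x_i-x_i')^2,\qquad x'=\mathrm{ReLU}(W^\top Wx+b).$$
Write $M=W^\top W$, $a_i=M_{ii}$ and $Z_i=b_i+\sum_{j\ne i}M_{ij}x_j$. Define
$$L=\log\frac1{\max_ip_i},\qquad \nu_i=\frac{2Lp_i}{3m},\qquad \gamma_i=1-\frac{\mathbb E(x_i-x_i')^2}{\mathbb Ex_i^2}.$$
We call $\nu_i$ the *load* of feature $i$ and $\gamma_i$ its *gain*. Minimizing the loss means maximizing the *value* $V$, where
$$V(W,b)=\sum_i\nu_iI_i\gamma_i,\qquad \mathcal L=\frac m{2L}\Big(\sum_i\nu_iI_i-V\Big).$$

**Standing assumptions.** We consider a sequence of such problems with the following properties.

1. $L\to\infty$ and $\min_ip_i\ge e^{-(1+o(1))L}$.
2. $m/L^2\to\infty$.
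3. $\sum_i\nu_i\delta_{I_i}$ converges weakly to a finite measure $\pi$ with $\pi((0,1])>0$.

All limits are taken along this sequence. Constants $C$ never depend on $(W,b)$.

For a set $T$ of features, put
$$F_T=m\sum_{j\in T}\nu_jW_jW_j^\top,\qquad D_i^T=\frac{m\nu_ia_i^2}{W_i^\top F_TW_i}\quad(i\in T),$$
with $D_i^T=0$ if $W_i=0$. The *spectral measure* $\mu_i^T$ gives each eigenvalue of $F_T$ the fraction of $\|W_i\|^2$ lying in its eigenspace.

When all $p_i$ equal $p$, these are the objects of Ivanov et al. for the columns in $T$, with the frame operator multiplied by $2pL/3$. In general they are the same objects for the columns $\sqrt{m\nu_i}\,W_i$. In particular $\sum_{i\in T}D_i^T\le m$.

**2.2. A Gaussian Calculation**

Let $U$ be uniform on $[0,1]$, and let $H(a,z)=1-3\,\mathbb E\big(U-(aU+z)_+\big)^2$. Conditioning on whether $x_i$ is zero gives
$$\gamma_i=\mathbb EH(a_i,Z_i)-\frac{3(1-p_i)}{p_i}\,\mathbb E(Z_i)_+^2.\tag{2.1}$$
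We have $H\le1$ and $\partial_zH\le3$, and $H(a,z)=0$ for $z\le-a$. For $0<\theta<1$, direct integration gives
$$H(a,-a\theta)=a(1-\theta)^2(2+\theta)-a^2(1-\theta)^3=s(2-s)\,g(\theta),\qquad s=\frac a{A(\theta)},\tag{2.2}$$
where
$$g(\theta)=\frac{(1-\theta)(2+\theta)^2}4=1-\frac34\theta^2-\frac14\theta^3,\qquad A(\theta)=\frac{2+\theta}{2(1-\theta)}.$$
Thus an active feature read through a threshold $\theta$ has best squared norm $A(\theta)$ and best gain $g(\theta)$. We also set
$$\beta(\theta)=\theta A(\theta),\qquad\lambda(\theta)=\theta^2A(\theta).$$
The functions $A,\beta,\lambda$ are increasing, and $\beta$ maps $(0,1)$ onto $(0,\infty)$.

The rest of this section is motivation and is not used in the proofs. The variance of $Z_i/a_i$ is about $p_i/(3D_i)$. If $Z_i$ were Gaussian, suppressing the last term of (2.1) would take a threshold of $\sqrt{2L}$ standard deviations. A threshold $\theta_i$ would then cost $D_i=m\nu_i/\theta_i^2$ dimensions. This suggests the allocation problem
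$$\text{maximize }\sum_i\nu_iI_i\,g(\theta_i)\quad\text{subject to}\quad\sum_i\nu_i/\theta_i^2\le1,\tag{2.3}$$
where both sums run over the features that are kept.

For a single feature this reasoning is false. In an antipodal pair the interference is as large as the signal, yet no threshold is needed, because the interference is negative. Negative skew is useful, and we must show that the features cannot profit from it collectively. The obstruction is that the matrix $(M_{ij}^3)$ is positive semidefinite. The difficulty is to use this fact without losing a constant factor, although the rows may have unrelated norms, thresholds and tail shapes.

## 3 Generalizable Tools

**Interference Cost:** Let $P(z)=z^2/2+z^3/6$, and define
$$f(z)=\begin{cases}P(z),&z\ge-4/3,\\[2pt] \frac{40}{81}+\frac{16}{27}\log\frac{3|z|}4,&z<-4/3.\end{cases}$$
The function $f$ is $C^1$. On each half-line, $zf'(z)$ is nonnegative and nondecreasing in $|z|$. Hence $f\ge0$, and on each half-line $f$ is a nondecreasing convex function of $\log|z|$. In particular,
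$$f(kz)+f(k'z)\ge2f(\sqrt{kk'}\,z)\qquad(k,k'>0).\tag{3.1}$$
For $z<-4/3$ we have $zP'(z)\le16/27=zf'(z)$, so $f-P$ is nondecreasing in $|z|$ there. It follows that
$$f\ge P,\qquad z^2\le C\big(f(z)+(f-P)(z)\big).\tag{3.2}$$
The second inequality holds because $P\ge z^2/6$ on $[-2,\infty)$, while $2f-P$ is positive with cubic growth on $(-\infty,-2]$.

**Tail Budget:** Put $\omega(\sigma)=(1+\sigma/3)_+^3-1$. Call a pair $(\rho,q)\in(0,1]\times[3/4,1]$ *admissible* if
$$|2f(z)/z|\le q\,|\omega(z/\rho)|\quad\text{for all }z\ne0.$$
The basic example is $(1,1)$. The other pairs, listed in Lemma A.1, are needed for features whose norm is smaller than optimal. The next lemma, proved in Appendix B, says that a row with few false positives has a bounded total cost.

**Lemma 3.1 (Tail Budget).** *The following holds for all large $L$. Let $Y=y_0+\sum_jc_jx_j$, and let $(\rho,q)$ be admissible with $\rho\ge L^{-0.01}$. If*
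$$\mathbb P(Y\ge-2\rho L)\ge L^{-0.01}\quad\text{and}\quad\mathbb P(Y\ge1)\le L^3e^{-L},$$
*then $\sum_{j:\,|c_j|\le L^2}\mathbb Ef(c_jx_j)\le\rho qL+L^{0.95}$.*

**From Tails to Dimensions:** Adding these budgets with suitable weights gives our substitute for $\sum_iD_i\le m$.

**Theorem 1 (Tail Capacity Inequality).** *Let $S$ be a set of features with $\gamma_i\ge0$ and $a_i\le L^{0.01}$. Suppose each $i\in S$ is given a number $t_i\in(0,1)$ and an admissible pair $(\rho_i,q_i)$ such that*
$$\min\big\{t_i,\ \rho_i,\ \mathbb P\big(Z_i\ge-\rho_i\beta(t_i)\big)\big\}\ge L^{-0.01}.$$
*Set $k_i=2L/\beta(t_i)$ and $y_{ij}=\sqrt{k_ik_j}\,M_{ij}$, and define*
$$d_i=\frac{2a_i}{\lambda(t_i)}-\frac{\rho_iq_i}{t_i^2},\qquad G=m\sum_{i\in S}\frac{\nu_i}{\lambda(t_i)}W_iW_i^\top,$$
$$\mathcal E=\frac{3m}{2L^2}\sum_{i,j\in S}\nu_i\nu_j\,\mathbb E\Big[\frac12\Big(\frac1{t_i}-\frac1{t_j}\Big)^2f(y_{ij}U)+\frac{(f-P)(y_{ij}U)}{t_it_j}\Big]\ \ge0.$$
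*Then*
$$\sum_{i\in S}\nu_id_i+\frac1m\|G-\mathrm{Id}\|_F^2+\mathcal E\le1+CL^{-0.03}.$$

*Proof.* By (2.1), $\gamma_i\ge0$ implies $\mathbb E(Z_i)_+^2\le e^{-L}$. Since $k_i\le2L^{1.01}$, we get $\mathbb P(k_iZ_i\ge1)\le L^3e^{-L}$. Also $|k_iM_{ij}|\le L^2$ for $i,j\in S$.

Apply Lemma 3.1 to $Y=k_iZ_i$, and add the diagonal term $\mathbb Ef(k_ia_ix_i)\le1$. This gives
$$\sum_{j\in S}p_j\,\mathbb Ef(k_iM_{ij}U)\le\rho_iq_iL+2L^{0.95}.$$
Multiply by $\nu_i/(Lt_i^2)$, sum over $i$, and substitute $p_j=3m\nu_j/(2L)$:
$$X:=\frac{3m}{2L^2}\sum_{i,j\in S}\frac{\nu_i\nu_j}{t_i^2}\,\mathbb Ef(k_iM_{ij}U)\le\sum_{i\in S}\nu_i\frac{\rho_iq_i}{t_i^2}+CL^{-0.03}.\tag{3.3}$$

For fixed $z$, both $t_i^{-2}$ and $f(k_iz)$ are nonincreasing functions of $t_i$. The rearrangement inequality and (3.1) therefore give
$$\frac{f(k_iz)}{t_i^2}+\frac{f(k_jz)}{t_j^2}\ \ge\ \frac{t_i^{-2}+t_j^{-2}}2\big(f(k_iz)+f(k_jz)\big)\ \ge\ (t_i^{-2}+t_j^{-2})\,f\big(\sqrt{k_ik_j}\,z\big).$$
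Symmetrize $X$ in $i$ and $j$, and use $\mathbb EP(yU)=y^2/6+y^3/24$. We obtain
$$X\ge\mathcal E+\frac{3m}{2L^2}\sum_{i,j\in S}\frac{\nu_i\nu_j}{t_it_j}\Big(\frac{y_{ij}^2}6+\frac{y_{ij}^3}{24}\Big).$$
The cubic part is a positive multiple of $\big\|\sum_i\nu_it_i^{-1}k_i^{3/2}W_i^{\otimes3}\big\|^2$, so it is nonnegative. The quadratic part equals
$$\frac1m\|G\|_F^2=\frac1m\|G-\mathrm{Id}\|_F^2+2\sum_{i\in S}\frac{\nu_ia_i}{\lambda(t_i)}-1.$$
Comparing with (3.3) proves the theorem. ∎

**Feature Certificates:** The parameters in Theorem 1 can be chosen so that every useful feature pays at least the Gaussian price in (2.3). The proof is in Appendix A.

**Lemma 3.2 (Feature Certificates).** *Let $\varepsilon=1/\log L$ and $S=\{i:\gamma_i\ge3\varepsilon\}$, with $L$ large. There are numbers $\theta_i\in(0,1)$ and parameters $(t_i,\rho_i,q_i)$, for $i\in S$, such that the hypotheses of Theorem 1 hold and $s_i:=a_i/A(\theta_i)\in(0,2)$. Moreover, with $r_i=s_i(2-s_i)$:*

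*(a) $\gamma_i\le r_i\,g(\theta_i)+2\varepsilon$;*

*(b) $d_i\ge r_i\theta_i^{-2}\big(1+|1-s_i|^3/54\big)$;*

*(c) $a_i/\lambda(t_i)\le2d_i$ and $\lambda(t_i)\le2A(\theta_i)$, and $\theta_i/t_i$ lies between $1$ and $1/s_i$.*

## 4 Solving the Toy Model in the Sparse Limit

The gain per unit of capacity, $\theta^2g(\theta)$, has a unique maximum on $[0,1]$. It is attained at
$$\theta_*=\frac{\sqrt{21}-1}5,\qquad\text{with}\quad g(\theta_*)=0.5229\ldots,\quad\kappa:=\theta_*^2g(\theta_*)=\tfrac38\theta_*^4(2+\theta_*)=0.2685\ldots$$
Given a cutoff $I_c\in(0,1]$, define $\tau(I)\in(0,\theta_*]$ for $I\ge I_c$ by
$$I\,\tau(I)^4\big(2+\tau(I)\big)=I_c\,\theta_*^4(2+\theta_*).\tag{4.1}$$
Set $\tau(I)=\theta_*$ for $I<I_c$. Choose the cutoff so that
$$\int_{(I_c,1]}\tau^{-2}\,d\pi\ \le\ 1\ \le\ \int_{[I_c,1]}\tau^{-2}\,d\pi.$$
There is exactly one such cutoff. Indeed, as a function of $I_c$, the right side is left-continuous, decreases strictly while positive, and diverges at $0$. The left side is its right limit, and vanishes at $I_c=1$.

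Let $\pi_*$ be the restriction of $\pi$ to $(I_c,1]$, together with as much of the atom at $I_c$ as is needed to make $\int\tau^{-2}d\pi_*=1$.

### 4.1 The Optimal Loss

**Theorem 2 (Water-Filling Law).**
$$\sup_{W,b}V(W,b)\ \longrightarrow\ V_*:=\int I\,g(\tau(I))\,d\pi_*(I).$$

*Proof.* Lemma C.1 constructs models with $V\ge V_*-o(1)$. For the upper bound, let
$$c=\kappa I_c,\qquad\phi(I,\theta)=Ig(\theta)-\frac c{\theta^2},\qquad\Psi(I)=\max\Big\{0,\ \max_{0<\theta\le1}\phi(I,\theta)\Big\}.$$
The function $\phi$ is strictly concave in $\theta$. By the definition of $\kappa$, its maximum has the sign of $I-I_c$. For $I\ge I_c$, equation (4.1) is its first-order condition, so the maximizer is $\tau(I)$. Hence $\Psi$ is continuous and $\int\Psi\,d\pi+c=V_*$.

Take any $(W,b)$ and apply Lemma 3.2. For $i\notin S$, put $r_i=d_i=0$ and $\theta_i=1$. Define
$$\xi_i=(1-r_i)\Psi(I_i)+r_i\big(\Psi(I_i)-\phi(I_i,\theta_i)\big)+c\Big(d_i-\frac{r_i}{\theta_i^2}\Big)+I_i\big(r_ig(\theta_i)+3\varepsilon-\gamma_i\big).\tag{4.2}$$
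All four terms are nonnegative, and they add up to $\Psi(I_i)+cd_i+3\varepsilon I_i-I_i\gamma_i$. Summing with weights $\nu_i$ gives
$$V+\sum_i\nu_i\xi_i=V_*+c\Big(\sum_{i\in S}\nu_id_i-1\Big)+o(1).\tag{4.3}$$
By Theorem 1,
$$V+\sum_i\nu_i\xi_i+\frac cm\|G-\mathrm{Id}\|_F^2+c\,\mathcal E\le V_*+o(1).\tag{4.4}$$
The errors in (4.3) and (4.4) do not depend on $(W,b)$. ∎

### 4.2 Optimality Forces Saturation and Localization

Call a sequence of models *asymptotically optimal* if $V\to V_*$. Call a feature *represented* if $\gamma_i\ge1/2$, and let $R$ be the set of represented features. A limit holds *for almost all* $i\in R$ if it holds uniformly outside a subset whose load tends to zero. Write $\tau_i=\tau(I_i)$.

**Theorem 3 (Saturation, Localization and Spectrum).** *Every asymptotically optimal sequence has the following properties, with $T=R$.*

1. ***Selection.*** *We have $\sum_{i\in R}\nu_i\delta_{I_i}\to\pi_*$ weakly and $\sum_{i\notin R}\nu_i(\gamma_i)_+\to0$. For almost all $i\in R$,*
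$$\gamma_i-g(\tau_i)\to0,\qquad\|W_i\|^2-A(\tau_i)\to0.$$
2. ***Saturation.*** *We have $\frac1m\sum_{i\in T}D_i^T\to1$. For almost all $i\in R$, $D_i^T=(1+o(1))\,m\nu_i/\tau_i^2$.*
3. ***Localization.*** *For almost all $i\in R$,*
$$\int|x-\lambda(\tau_i)|\,d\mu_i^T(x)\to0,\qquad\text{where}\quad\lambda(\tau)=\frac{\tau^2(2+\tau)}{2(1-\tau)}.$$
4. ***Spectrum.*** *The empirical eigenvalue distribution of $F_T$ converges weakly to*
$$\int\delta_{\lambda(\tau(I))}\ \tau(I)^{-2}\,d\pi_*(I).$$

The map $I\mapsto\lambda(\tau(I))$ is strictly decreasing on $[I_c,1]$. So represented features of different importance concentrate in mutually orthogonal spectral subspaces, and more important features take smaller eigenvalues.

*Proof.* By (4.4),
$$\sum_i\nu_i\xi_i\to0,\qquad\|G-\mathrm{Id}\|_F^2=o(m),\qquad\mathcal E\to0.\tag{4.5}$$

*Step 1: thresholds and norms.* Fix a small $u>0$. Let $B\subseteq S$ consist of the features for which at least one of
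$$|s_i-1|,\qquad|\theta_i-\tau_i|,\qquad I_c-I_i,\qquad|\gamma_i-r_ig(\theta_i)|$$
exceeds $u$. We claim that, for large $L$, $\xi_i\ge c_ur_i/\theta_i^2$ on $B$, with a constant $c_u>0$.

- If the first quantity exceeds $u$, use Lemma 3.2(b) in the third term of (4.2).
- If the second or third does, use the second term of (4.2) and compactness. The function $\theta^2(\Psi(I)-\phi(I,\theta))$ extends continuously to $[0,1]^2$, and it vanishes only where $I\ge I_c$ and $\theta=\tau(I)$.
- If only the fourth does, then $r_i/\theta_i^2$ is bounded, and the last term of (4.2) is at least $uI_c/2$.

Since also $\xi_i\ge c(d_i-r_i/\theta_i^2)$, it follows that $\sum_{B}\nu_id_i\to0$. Let $u\to0$ slowly enough that this still holds, and put $R_0=S\setminus B$.

Uniformly on $R_0$, the differences $t_i-\tau_i$, $a_i-A(\tau_i)$ and $\gamma_i-g(\tau_i)$ tend to zero. Since $g(\tau_i)\ge g(\theta_*)>1/2$, eventually $R_0\subseteq R$. Since $d_i\ge r_i\ge\gamma_i-3\varepsilon$, we have $\sum_{i\notin R_0}\nu_i(\gamma_i)_+\to0$. In particular, the load of $R\setminus R_0$ tends to zero.

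Write $\lambda_i=\lambda(t_i)$, and let $G_0$ be the part of the sum defining $G$ that is indexed by $R_0$. Lemma 3.2(c) gives $\operatorname{tr}(G-G_0)=o(m)$, and (4.5) gives $\operatorname{tr}G/m\to1$. Thus
$$\sum_{i\in R_0}\nu_i\tau_i^{-2}=\frac{\operatorname{tr}G_0}m+o(1)\to1.\tag{4.6}$$

Any subsequential limit of $\sum_{R_0}\nu_i\delta_{I_i}$ is at most $\pi$ and is supported on $[I_c,1]$. The first term of (4.2), together with $\sum_{i\notin R_0}\nu_ir_i\to0$, gives $\sum_{i\notin R_0}\nu_i\Psi(I_i)\to0$. So the limit agrees with $\pi$ on $(I_c,1]$. By (4.6) it equals $\pi_*$. This proves part 1.

*Step 2: interference within $R_0$.* Since $0\preceq G_0\preceq G$, we have $\|G_0\|_F^2\le\|G\|_F^2=m+o(m)$. With (4.6), this gives
$$\|G_0-\mathrm{Id}\|_F^2=o(m).\tag{4.7}$$
On $R_0$ the numbers $t_i$ stay in a compact subset of $(0,1)$. Hence $L^2M_{ij}^2\le Cy_{ij}^2$ and $(\lambda_i^{-1}-\lambda_j^{-1})^2\le C\min\{1,(t_i^{-1}-t_j^{-1})^2\}$ there. By (3.2),
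$$m\sum_{i,j\in R_0}\nu_i\nu_j(\lambda_i^{-1}-\lambda_j^{-1})^2M_{ij}^2\le C\mathcal E\to0.\tag{4.8}$$

*Step 3: the other columns.* Let $F'=F_{T\setminus R_0}$. For $j\in R$, Lemma 3.2(a) gives $g(\theta_j)\ge1/3$. Since $A(\theta)g(\theta)=(2+\theta)^3/8\le27/8$, Lemma 3.2(c) gives $\lambda_j\le21$. Therefore $F'\preceq21(G-G_0)$, so $\operatorname{tr}F'=o(m)$ and $\|F'\|_F=O(\sqrt m)$. It follows that
$$\sum_{i\in R_0}\frac{\nu_i}{\lambda_i}W_i^\top F'W_i\le\frac{\operatorname{tr}(GF')}m\le\frac{\operatorname{tr}F'+\|G-\mathrm{Id}\|_F\|F'\|_F}m\to0.\tag{4.9}$$

*Step 4: conclusion.* This step uses only that $T\supseteq R_0$ and that the left side of (4.9) tends to zero. Define
$$\Delta=1-\sum_{i\in R_0}\nu_i\Big(\frac{2a_i}{\lambda_i}-\frac{W_i^\top F_TW_i}{\lambda_i^2}\Big).$$
Expanding $F_T=F_{R_0}+F'$ and symmetrizing gives
$$\Delta=\frac{\|G_0-\mathrm{Id}\|_F^2}m+\frac m2\sum_{i,j\in R_0}\nu_i\nu_j(\lambda_i^{-1}-\lambda_j^{-1})^2M_{ij}^2+\sum_{i\in R_0}\frac{\nu_i}{\lambda_i^2}W_i^\top F'W_i.$$
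So $\Delta\to0$ by (4.7)–(4.9). The inequality $a^2/v\ge2a/\lambda-v/\lambda^2$ now gives $\sum_{R_0}D_i^T\ge m(1-\Delta)$. This is saturation.

Let $F_T^+$ be the pseudoinverse. Then $\sum_{i\in T}\nu_iW_i^\top F_T^+W_i=\operatorname{rank}(F_T)/m\le1$, and so
$$\sum_{i\in R_0}\nu_ia_i\int\frac{(x-\lambda_i)^2}{x\lambda_i^2}\,d\mu_i^T(x)\le\Delta.$$
On $R_0$, both $a_i$ and $\lambda_i$ are bounded above and away from zero. For each $u>0$ we therefore have $|x-\lambda_i|\le u+C_u(x-\lambda_i)^2/x$ for all $x>0$. Markov's inequality gives part 3. The formula $D_i^T=m\nu_ia_i/\int x\,d\mu_i^T$ then completes part 2.

Finally, let $\psi\ge0$ be Lipschitz with compact support in $(0,\infty)$. By parts 1 and 3,
$$\frac1m\operatorname{tr}\psi(F_T)\ge\sum_{i\in R_0}\nu_ia_i\int\frac{\psi(x)}x\,d\mu_i^T(x)\ \longrightarrow\ \int\psi(\lambda(\tau))\,\tau^{-2}\,d\pi_*.$$
So every vague limit of the eigenvalue distributions dominates the probability measure in part 4, and must equal it. ∎

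### 4.3 Global Minimizers and Identical Features

Theorem 3 has to discard the unrepresented columns, because one useless column of enormous norm can destroy saturation at almost no cost in loss (Section 5). A vanishing weight decay rules this out. The proof is in Appendix C.

**Theorem 4 (The Whole Weight Matrix).** *There is a sequence $\eta_0\to0$ with the following property. Let $\eta\ge\eta_0$ with $\eta\to0$, and let $(W,b)$ be any global minimizer of*
$$\mathcal L(W,b)+\eta\sum_i\mathbb E[x_i^2]\,\|W_i\|^2.$$
*Then the sequence is asymptotically optimal, and all conclusions of Theorem 3 hold with $T=\{1,\dots,n\}$.*

For identical features, the formulas become elementary.

**Corollary 5 (Sharp Transition).** *Let $I_i=1$ and $p_i=p$, and suppose $2np\log(1/p)/(3m)\to\alpha\in(0,\infty)$. Then*
$$\frac{\inf\mathcal L}{np/3}\ \longrightarrow\ \begin{cases}\frac34\alpha+\frac14\alpha^{3/2},&\alpha\le\theta_*^2,\\[2pt]1-\kappa/\alpha,&\alpha\ge\theta_*^2.\end{cases}$$
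*In every asymptotically optimal sequence, $|R|/n\to\min\{1,\theta_*^2/\alpha\}$, and the eigenvalue distribution of $F_R$ tends to the point mass at $\lambda(\min\{\sqrt\alpha,\theta_*\})$. The transition from partial to full representation occurs at*
$$m=\frac{11+\sqrt{21}}{12}\,np\log\frac1p.$$

*Proof.* Here $\pi=\alpha\delta_1$, so $\pi_*=\min\{\alpha,\theta_*^2\}\delta_1$ and $\tau(1)=\min\{\sqrt\alpha,\theta_*\}$. Apply Theorems 2 and 3, and note that $2/(3\theta_*^2)=(11+\sqrt{21})/12$. ∎

## 5 Limitations and Conclusion

In the sparse limit, the loss determines the spectral geometry of the toy model. Importance fixes a feature's norm and eigenvalue, and its dimensionality is then proportional to its firing probability. Almost every feature is either abandoned or reconstructed with gain at least $g(\theta_*)-o(1)$. No finer symmetry is needed at leading order, since random sign vectors within each spectral subspace attain the optimum.

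The results are asymptotic, and our error terms decay very slowly. They give no numerical guarantee at the sparsities used by Ivanov et al. They also do not show that gradient descent reaches an asymptotically optimal model. Assumption 1 excludes firing probabilities that are spread over different powers of $e^{-L}$.

The restriction to $R$ in Theorem 3 is necessary. To see this, run the construction of Lemma C.1 in $m-1$ dimensions, leaving out one feature $j$. Give the other columns a tiny positive last coordinate, and set $W_j=-Ke_m$ and $b_j=-K^2$. Feature $j$ can only lower the other outputs, so it reduces each gain by at most $p_j$. Yet $\sum_iD_i\to1$ as $K\to\infty$. We do not know whether exact minimizers of the unpenalized loss can contain unrepresented columns that spoil saturation.

## 6 Impact Statement

This is a mathematical study of a synthetic model. It gives an exact benchmark for spectral diagnostics of learned representations, and we foresee no direct societal risk.

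## References

- M. Basu Roy Chowdhury and E. M. Weiner (2026). Effects of sparsity and superposition on loss in simple autoencoders. arXiv:2606.18538.
- Z. Chen, E. Lau, J. Mendel, S. Wei and D. Murfet (2023). Dynamical versus Bayesian phase transitions in a toy model of superposition. arXiv:2310.06301.
- A. Cowsik, K. Dolev and A. Infanger (2024). The Persian Rug: solving toy models of superposition using large-scale symmetries. arXiv:2410.12101.
- P. Delsarte, J. M. Goethals and J. J. Seidel (1977). Spherical codes and designs. *Geometriae Dedicata* 6.
- A. Dembo and O. Zeitouni (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.
- N. Elhage et al. (2022). Toy models of superposition. arXiv:2209.10652.
- L. Guo, Y. Liu and J. Gore (2026). Emergent phases of superposition: from partial to full representation. arXiv:2609.36455.
- M. I. Ivanitskiy, J. Jasper, E. J. King and D. G. Mixon (2026). Towards a mathematical theory of superposition. arXiv:2608.27540.
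- G. Ivanov, N. Oozeer, S. Raval, T. Pejovic, S. Upadhyay and A. Abdullah (2026). Spectral superposition: a theory of feature geometry. arXiv:2602.02224.
- A. Scherlis, K. Sachan, A. S. Jermyn, J. Benton and B. Shlegeris (2022). Polysemanticity and capacity in neural networks. arXiv:2210.01892.
- A. Shevchenko, K. Kögler, H. Hassani and M. Mondelli (2023). Fundamental limits of two-layer autoencoders, and achieving them with gradient methods. arXiv:2212.13468.
- L. R. Welch (1974). Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory* 20.

# Appendix

## A Feature Certificates

**Lemma A.1 (Admissible Pairs).** *The pair $(\rho,\,1-\rho+\rho^2)$ is admissible for $3/5\le\rho\le1$. If $(\rho,q)$ is admissible, so is $(\rho',q)$ for $0<\rho'\le\rho$. In particular, $(\rho,19/25)$ is admissible for $\rho\le3/5$, and $(\rho,1)$ is admissible for $\rho\le1$.*

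*Proof.* The second claim holds because $|\omega|$ is nondecreasing in $|\sigma|$ on each half-line.

For the first, let $q=1-\rho+\rho^2$, let $z\ge-3/2$ be nonzero, and put $\sigma=z/\rho\ge-5/2$. Then
$$\frac{q\,\omega(\sigma)-2P(z)/z}{\sigma}=\Big(1-\rho+\frac\sigma6\Big)^2+\frac{(\rho-1/2)^2}{27}\,\sigma^2.$$
Both $\omega(\sigma)$ and $2P(z)/z$ have the sign of $\sigma$. The function $(\rho-1/2)^2/(27\rho^3)$ increases on $[3/5,1]$ and exceeds $1/600$ there. Hence
$$q\,|\omega(z/\rho)|\ge|2P(z)/z|+|z|^3/600\qquad(z\ge-3/2).\tag{A.1}$$
We distinguish three ranges of $z$.

- For $z\ge-4/3$ we have $f=P$, so (A.1) is enough.
- For $-3/2\le z\le-4/3$ we have $(f-P)(z)\le(f-P)(-3/2)<0.0012$. So $2(f-P)(z)/|z|<0.0018<|z|^3/600$, and (A.1) is again enough.
- For $z\le-3/2$, the maximum of $|2f(z)/z|$ is $\frac89e^{-1/6}<0.753$. By (A.1) at $-3/2$ and monotonicity, $q|\omega(z/\rho)|>0.755$. ∎

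**Proof of Lemma 3.2.** Fix $i\in S$ and drop the index.

*Choice of $\theta$.* Since $\mathbb EH(a,Z)\ge\gamma$ and $H\le1$, the event $H(a,Z)\ge\gamma-\varepsilon$ has probability at least $\varepsilon$. By (2.1), $\mathbb P(Z>\varepsilon^2)\le\varepsilon^{-4}e^{-L}\le\varepsilon/2$. So the compact set
$$\{z\le\varepsilon^2:\ H(a,z)\ge\gamma-\varepsilon\}$$
contains $Z$ with probability at least $\varepsilon/2$. Let $z_0$ be its least element, and let $z_1=\min\{z_0,-\varepsilon^2\}$. Since $\partial_zH\le3$,
$$H(a,z_1)\ge\gamma-\varepsilon-6\varepsilon^2\ge\gamma-2\varepsilon\ge\varepsilon.$$
Hence $z_1=-a\theta$ for some $\theta\in(0,1)$, and (2.2) gives (a). It also gives $\varepsilon/2\le s<2$ and $g(\theta)\ge\varepsilon$, so $a\le2A(\theta)\le7/\varepsilon$. By construction, $a\theta\ge\varepsilon^2$ and $\mathbb P(Z\ge-a\theta)\ge\varepsilon/2$.

*Choice of the parameters.* By Lemma A.1, the following pair is admissible:
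$$(\rho,q)=\begin{cases}(1,\ 1),&1\le s<2,\\ (\sqrt s,\ 1-\sqrt s+s),&9/25\le s<1,\\ (5s/3,\ 19/25),&0<s<9/25.\end{cases}$$
Define $t$ by $\rho\beta(t)=a\theta$. Then $\rho\ge\varepsilon/2$. Also $\beta(t)\ge\varepsilon^2$, which implies $t\ge\varepsilon^2/3$. So the hypotheses of Theorem 1 hold for large $L$.

We have $\beta(t)=(s/\rho)\beta(\theta)$, and hence $\lambda(t)\le\beta(t)\le2A(\theta)$. Put
$$y=\frac\theta t=\frac\rho s\cdot\frac{A(t)}{A(\theta)}.$$
Since $A$ and $\beta$ are increasing, $y$ lies between $1$ and $\rho/s$. In particular it lies between $1$ and $1/s$. Substitution gives
$$\frac a{\lambda(t)}=\frac{\rho y}{\theta^2},\qquad\theta^2d=\rho y\,(2-qy).$$
In all three cases $qy\le19/15$, which completes (c).

*Proof of (b).* The expression for $\theta^2d$ is concave in $y$, so it suffices to check the endpoints $y=1$ and $y=\rho/s$.

- If $s\ge1$, the endpoint values of $\theta^2d-r$ are $(s-1)^2$ and $(s-1)^3(s+1)/s^2$. Both are at least $\frac34(s-1)^3$.
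- If $9/25\le s<1$, they are $\frac\rho{1+\rho}(1-s)^2$ and $\big(1-\frac1{\rho(1+\rho)^2}\big)(1-s)^2$. Both are at least $\frac13(1-s)^2$.
- If $s<9/25$, the endpoint values of $\theta^2d$ are $31s/15$ and $55s/27$. Both are at least $\frac{55}{54}r$, because $r\le2s$.

Since $r\le1$ and $|1-s|\le1$, each case gives (b). ∎

## B Tail Estimates

Let $h(u)=(1+u)\log(1+u)-u$ for $u\ge-1$. It is convex and satisfies $0\le h(u)\le u^2$.

**Lemma B.1 (Entropy of a Tilt).** *If $u$ lies between $0$ and $\omega(\sigma)$, then $h(u)\le u\sigma/2$. Also, $|\omega(v\sigma)|\ge v^3|\omega(\sigma)|$ for $0\le v\le1$.*

*Proof.* By convexity, it suffices to prove the first claim at $u=\omega(\sigma)$. If $\sigma\le-3$, then $h(-1)=1\le|\sigma|/2$. Otherwise put $w=1+\sigma/3>0$. Then
$$\frac{u\sigma/2-h(u)}{w^3}=\frac32w-\frac12-\frac3{2w^2}+\frac1{2w^3}-3\log w.$$
The right side vanishes at $w=1$ and has derivative $3(w-1)^3(w+1)/(2w^4)$. So it is nonnegative.

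For the second claim, note that on $\sigma\ge0$ the function $\omega$ is a cubic with nonnegative coefficients. On $\sigma\le0$, the function $|\omega|$ is concave in $|\sigma|$ and vanishes at $0$. ∎

**Proof of Lemma 3.1.** For a set $J$ of indices, write $Y_J=\sum_{j\in J}c_jx_j$. No set $J$ and number $v$ can satisfy both
$$\mathbb P(Y_J>v)\le L^{-0.1}\quad\text{and}\quad\mathbb P(Y_J\ge v+2\rho L+1)\ge\exp\big(-L+\tfrac12L^{0.9}\big).\tag{B.1}$$
Indeed, the first bound would give $\mathbb P(Y-Y_J\ge-2\rho L-v)\ge\frac12L^{-0.01}$. By independence, the second would then give $\mathbb P(Y\ge1)>L^3e^{-L}$.

We apply this observation to three ranges of coefficients. Since $p_j\le e^{-L}$, individual terms are exponentially small, so the subsets chosen below exist.

*Coefficients $c_j<-L^{1/4}$.* Suppose their probabilities $p_j$ add up to more than $L^{0.9}$. Choose a subset $J$ with $\sum_Jp_j\in[L^{0.9},L^{0.9}+1]$. By Chebyshev's inequality, $\sum_Jx_j\ge L^{0.9}/4$ except with probability $O(L^{-0.9})$. On the other hand, $\mathbb P(Y_J=0)\ge\exp(-3L^{0.9})$.

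Thus (B.1) holds with $v=-L^{1.15}/4$, a contradiction. So this range contributes at most $L^{0.9}f(-L^2)=O(L^{0.9}\log L)$ to the sum in the lemma.

*Coefficients $c_j>L^{1/4}$.* Suppose their probabilities add up to more than $L^{-6}$. Choose $\lceil L^{0.9}\rceil$ disjoint groups, each with $\sum p_j\in[L^{-7},2L^{-7}]$, and let $J$ be their union. Then $\mathbb P(Y_J>0)\le L^{-6}$. Each group contains a coordinate $x_j\ge1/2$ with probability at least $L^{-7}/4$. Hence $Y_J\ge L^{1.15}/2$ with probability at least $\exp(-O(L^{0.9}\log L))$.

Thus (B.1) holds with $v=0$, a contradiction. So this range contributes at most $L^{-6}f(L^2)\le1$.

*Coefficients $|c_j|\le L^{1/4}$.* Let $\zeta=1+L^{-0.1}$, and suppose this range contributes more than $\zeta^7\rho qL$. Choose a subset $J$ with
$$K:=\sum_{j\in J}\mathbb Ef(c_jx_j)\in[\zeta^7\rho qL,\ \zeta^7\rho qL+1].$$
Define $u(z)=2\zeta^{-6}f(z)/(qz)$, with $u(0)=0$. By admissibility and Lemma B.1, $u(z)$ lies between $0$ and $\omega(\zeta^{-2}z/\rho)$. Hence
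$$u(z)\ge-1,\qquad z\,u(z)=\frac{2f(z)}{\zeta^6q},\qquad h(u(z))\le\frac{f(z)}{\zeta^8\rho q}.\tag{B.2}$$
For $|z|\le L^{1/4}$, the definition of $f$ also gives
$$|u(z)|\le CL^{1/2},\qquad u(z)^2+\big(1+|u(z)|\big)z^2\le CL^{1/2}f(z).\tag{B.3}$$

Define a product measure $\mathbb Q$ on the coordinates in $J$ as follows. On $(0,1]$, multiply the law of $x_j$ by $1+u(c_jx)$. Put the remaining mass at $0$. This is possible because $e_j:=\mathbb Eu(c_jx_j)$ is exponentially small. By (B.2),
$$\mathbb E_{\mathbb Q}Y_J-\mathbb EY_J=\frac{2K}{\zeta^6q}\ge2\rho L+2\rho L^{0.9}.$$
By (B.3), the variance of $Y_J$ is $O(L^{3/2})$ under both measures. The relative entropy is
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)=\sum_{j\in J}\Big[\mathbb Eh\big(u(c_jx_j)\big)+(1-p_j)\,h\Big(\frac{-e_j}{1-p_j}\Big)\Big]\le\frac L\zeta+O(L^{0.01}).$$
Here the atoms contribute $o(1)$, by (B.3) and the bound $e_j^2\le p_j\,\mathbb Eu(c_jx_j)^2$.

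Put $v=\mathbb EY_J+\rho L^{0.9}/2$, and let $\Omega$ be the event $Y_J\ge v+2\rho L+1$. Chebyshev's inequality gives $\mathbb P(Y_J>v)=O(L^{-0.28})$ and $\mathbb Q(\Omega)=1-O(L^{-0.28})$. The data-processing inequality gives
$$\mathbb Q(\Omega)\log\frac1{\mathbb P(\Omega)}\le\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)+\log2.$$
Therefore $\log(1/\mathbb P(\Omega))\le L-L^{0.9}+O(L^{0.8})$. So (B.1) holds, a contradiction.

The three ranges together contribute at most $\rho qL+O(L^{0.9}\log L)$. ∎

## C Construction and Remaining Proofs

Write $N(W)=\sum_i\nu_ia_i$ and $N_*=\int A(\tau)\,d\pi_*$.

**Lemma C.1 (Random Blocks).** *There are models with $V\ge V_*-o(1)$ and $N(W)\to N_*$.*

*Proof.* Fix $K$. Cut $\pi_*$ into $K$ slices of equal mass $w$, in decreasing order of importance, splitting atoms where necessary. Since $\max_i\nu_i\to0$, the most important features can be divided into $K$ groups whose measures $\sum\nu_i\delta_{I_i}$ converge to these slices. Give all other features zero column and zero bias.

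Let $\vartheta_k$ be the maximum of $\tau$ on the support of slice $k$, and let $m_k=\lfloor mw/\vartheta_k^2\rfloor$. Then $\sum_km_k\le m\int\tau^{-2}d\pi_*=m$. So we can place the groups in orthogonal coordinate subspaces of dimensions $m_k$. In group $k$, take
$$W_i=\sqrt{A(\vartheta_k)/m_k}\ \chi_i,\qquad b_i=-(1+1/K)\,\beta(\vartheta_k),$$
where the $\chi_i$ are independent uniform sign vectors.

Let $X_i=\sum_{j\ne i}\langle\chi_i,\chi_j\rangle x_j/m_k$, with the sum over the group, so that $Z_i=b_i+A(\vartheta_k)X_i$. Averaging over both inputs and signs,
$$\mathbb EX_i^2=\sum_{j\ne i}\frac{p_j}{3m_k}=(1+o(1))\frac{\vartheta_k^2}{2L}.$$
Take $u=2L/\vartheta_k$. Assumption 2 gives $u^2/m_k\to0$. Conditioning on $\chi_i$ and using $\cosh y\le e^{y^2/2}$, we obtain
$$\log\mathbb Ee^{uX_i}\le\sum_{j\ne i}p_j\,\mathbb E\big(e^{u^2U^2/(2m_k)}-1\big)=(1+o(1))L.$$
Since $y_+^2\le e^y$, Assumption 1 gives
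$$\mathbb E\big(X_i-(1+1/K)\vartheta_k\big)_+^2\le e^{-(1+2/K-o(1))L}=o(p_i).$$
The function $H(a,\cdot)$ is continuous with at most quadratic growth, and $\mathbb EX_i^2\to0$. By (2.1), the expected gain in group $k$ therefore tends uniformly to $H\big(A(\vartheta_k),-(1+1/K)\beta(\vartheta_k)\big)$. Fix signs for which $V$ is at least its expectation.

Since $\tau$ is monotone, its oscillations over the slices add up to at most $1$. So as $K\to\infty$, the limiting expected value tends to $V_*$, and the limit $\sum_kwA(\vartheta_k)$ of $N(W)$ tends to $N_*$. Letting $K$ grow slowly along the sequence proves the lemma. ∎

**Proof of Theorem 4.** The penalized problem is to maximize $V-\eta N$. A maximizer exists: the penalty bounds $W$, and the biases may then be confined to a bounded set.

Let $e\to0$ be an upper bound for $\varepsilon$, for the errors in Theorem 1, (4.3) and (4.4), and for the deficit $V_*-V$ in Lemma C.1. Take $\eta_0=e^{1/3}$.

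*Step 1: comparison.* Comparing a maximizer with the model of Lemma C.1 gives
$$V_*+e\ \ge\ V\ \ge\ V_*-e+\eta\big(N(W)-N_*-o(1)\big).$$
So $V\to V_*$ and $N(W)\le N_*+o(1)$. Let $R_0$ be the set from the proof of Theorem 3. That proof gives $\sum_{R_0}\nu_ia_i\to N_*$. Hence, with $F'=F_{\{1,\dots,n\}\setminus R_0}$,
$$\operatorname{tr}F'=o(m),\qquad V\ge V_*-o(\eta).\tag{C.1}$$
It remains to show that the left side of (4.9) tends to zero for this $F'$.

*Step 2: a lower bound on the gain of every nonzero column.* Suppose $W_j\ne0$. Replace $W_j$ by $0$ and $b_j$ by $p_j/2$, which makes the gain of $j$ equal to $3p_j/4$.

For $i\ne j$, the old error in coordinate $i$ is an average, over $x_j$, of the new errors with bias $b_i+M_{ij}x_j$. So some new bias does at least as well as before. Optimality now gives $I_j(\gamma_j-3p_j/4)\ge\eta a_j$, and therefore
$$\gamma_j\ge\eta\,(a_j+p_j).\tag{C.2}$$
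The function $H(a_j,z)-3(1-p_j)z_+^2/p_j$ vanishes for $z\le-a_j$. It is at most $2(a_j+p_j)$ everywhere, because $H(a,z)\le2a+3z_+$. By (2.1) and (C.2),
$$\mathbb P(Z_j\ge-a_j)\ge\eta/2.\tag{C.3}$$

*Step 3: a certificate for all nonzero columns.* If $j\notin S$ and $W_j\ne0$, then (C.2) gives $a_j\le3\varepsilon/\eta$. Give such a feature the parameters
$$t_j=1/2,\qquad\rho_j=3\varepsilon/\eta,\qquad q_j=1.$$
Since $\beta(1/2)=5/4$, the bound (C.3) shows that the hypotheses of Theorem 1 hold. Moreover, $d_j\ge-12\varepsilon/\eta$, and $\varepsilon/\eta\le\eta^2$.

Apply Theorem 1 to the set of all nonzero columns, and call the resulting operator $\widetilde G$. By (4.3) and (C.1), $\sum_S\nu_id_i\ge1-o(\eta)$. Therefore
$$\|\widetilde G-\mathrm{Id}\|_F^2=o(\eta m).$$

For $j\in S$, combining (C.2), Lemma 3.2(a) and (2.2) gives
$$\eta a_j/3\le\gamma_j-2\varepsilon\le3a_j(1-\theta_j)^2.$$
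Thus $\lambda(t_j)\le2A(\theta_j)\le9\eta^{-1/2}$. The added features have $\lambda(t_j)=5/8$. So $F'\preceq9\eta^{-1/2}\widetilde G$, and
$$\sum_{i\in R_0}\frac{\nu_i}{\lambda_i}W_i^\top F'W_i\le\frac{\operatorname{tr}(\widetilde GF')}m\le\frac{\operatorname{tr}F'+9\eta^{-1/2}\|\widetilde G-\mathrm{Id}\|_F\|\widetilde G\|_F}m\to0.$$
Step 4 of the proof of Theorem 3 now applies with $T=\{1,\dots,n\}$. ∎

## D Related Work

- **Ivanov et al. (2026): Spectral Superposition.** They introduce the per-feature spectral measure. They prove that saturation implies localization, with a quantitative version under near-saturation. Step 4 of Theorem 3 adapts their leverage-score argument. We supply the derivation of saturation from the loss, and we identify the eigenvalues and their multiplicities.

- **Scherlis et al. (2022): Capacity Allocation.** They prove $\sum_iD_i\le m$ and describe the equality cases as orthogonal blocks of tight frames. They also allocate capacity by marginal value in a quadratic model. The idea behind (2.3) is theirs. Theorem 2 shows that such an allocation is asymptotically exact for the ReLU model, whose loss is not a function of the $D_i$.

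- **Cowsik et al. (2024) and Guo et al. (2026): Gaussian Approximations.** Cowsik et al. analyze the untied model under an empirically observed permutation symmetry with Gaussian interference, and use a threshold of order $\sqrt{\log(1/p)}$ standard deviations. Guo et al. study the tied model with equal importances. Using a Gaussian approximation and experiments, they find the transition from partial to full representation at a width of order $np\log(1/p)$. Corollary 5 proves that this transition holds for the true optimum and gives its constant. The term $3\alpha/4$ agrees with their wide-model prediction.

- **Chen et al. (2023), Basu Roy Chowdhury and Weiner (2026), and Ivanitskiy et al. (2026): Other Rigorous Results.** Chen et al. study polygonal critical points in two hidden dimensions. Basu Roy Chowdhury and Weiner bound the order of the optimal loss reduction for odd power activations without bias. Ivanitskiy et al. study support recovery with given frames.

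- **Sources of the Methods.** Comparing a Frobenius norm with a trace is the argument of Welch (1974). Positivity of entrywise polynomials of a Gram matrix underlies the bounds of Delsarte et al. (1977), and Shevchenko et al. (2023) use it for autoencoders on Gaussian data. Lemma 3.1 follows the usual change-of-measure proof of large-deviation lower bounds (Dembo and Zeitouni, 1998), with a tilt adapted to $f$.
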